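# The Price of Teacher-Blind Pretraining in Weak-to-Strong Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weakly supervised students are usually built on a representation that was pretrained before the weak teacher was chosen. Lang, Sontag and Vijayaraghavan explained weak-to-strong generalization through *expansion*, and asked whether pretraining would work better if it knew the teacher. We determine how much this knowledge is worth. Let $H$ be the logarithm of the number of inputs, and let $\mu$ be the mass that must be removed to disconnect the true classes in the neighborhood graph. Teacher-aware pretraining has error $\Theta(\mu)$. We prove that the minimax error of teacher-blind pretraining is
$$\Theta\Big(\min\Big\{1,\sqrt{\mu H/\ln(1/\mu)}\Big\}\Big).$$
For the upper bound, we show that every distribution has a single representation on which plain fitting of the weak labels achieves this error, for all such tasks and all expanding teachers. The lower bound also covers least-squares probes of any dimension, even when they are tuned on true labels. For adversarially robust tasks, we show that the error is $\mu H$ up to powers of $\ln H$.

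## 1 Introduction

A strong student trained on a weak teacher's labels can correct the teacher's mistakes and classify points on which the teacher abstains [2]. Lang, Sontag and Vijayaraghavan [13] account for both effects with one structural condition. If the teacher's mistakes and abstentions have enough correctly labeled neighbors, then a robust student that fits the weak labels well must also be accurate. Their bounds do not depend on the size of the input space.

This leaves open where such a student comes from. A common pipeline, also used in [13], fits a head on a frozen contrastive representation with no robustness penalty. The representation is then what keeps the student from copying the teacher. Yet it was built with no knowledge of the teacher or the task. Lang et al. close by asking whether a pretraining objective that knows the teacher could do better.

It is not obvious that a teacher-blind representation can work at all. It has to retain every task that might later be posed, while discarding every pattern of mistakes that a teacher might later make. The two demands conflict, because one teacher's mistakes can be a function of several legitimate tasks.

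We show that they can always be reconciled, and we find the cost. Write $H=\ln|\mathcal X|$, which for text is the length times the logarithm of the vocabulary size. With the expansion parameters held constant, the worst-case errors are as follows.

| Assumption on the task | Teacher-aware | Teacher-blind |
|---|---|---|
| Separated by mass $\mu$, as in [3, 22] | $\Theta(\mu)$ | $\Theta\big(\min\{1,\sqrt{\mu H/\ln(1/\mu)}\}\big)$ |
| Adversarially robust outside mass $\mu$, as in [13] | $\Theta(\mu)$ | $O(\mu H)$ and $\Omega(\mu H/\ln^3H)$ |
| Robust on average, with robust expansion on a regular graph | $O(\mu)$ | $O(\mu\ln(1/\mu))$ |

Our contribution is the last column. Sections 4 and 5 give the precise parameter ranges.

The upper bounds show that weak-to-strong generalization can be produced entirely by pretraining, with no assumption on the form of the distribution. The head may be arbitrarily expressive and trained to optimality on the weak labels.

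The lower bounds answer the question of [13] affirmatively. For separated tasks, teacher-blind error can be driven to zero on all distributions exactly when $\mu=o(\ln H/H)$. Teacher-aware error vanishes whenever $\mu$ does. The gain from knowing the teacher is therefore unbounded.

## 2 Related Work

Expansion was introduced to analyze co-training [1], and was later applied to self-training [22], subpopulation shift [3] and weak supervision [13, 20]. These works study a student trained for one teacher, with its consistency enforced or assumed. In particular, Cai et al. [3] obtain error $O(\mu)$ by constraining the student's consistency. Our teacher-aware baseline is a variant of their result.

Other theories of weak-to-strong generalization start from a given representation [4] or a specific data model. Yao et al. [24] analyze pretraining as a spectral warm start for spiked Gaussian data. He and Huang [9] find a minimax correction of a given teacher under squared loss and a Laplacian smoothness budget.

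The guarantees for contrastive learning in [7, 8, 11] concern clean labels and a fixed distribution of augmentations. The closest is that of Johnson et al. [11], who identify a minimax-optimal basis for approximately invariant targets. Xue et al. [23] and Cui et al. [5] study contrastive learning with random label noise. We know of no earlier minimax rate for a representation that must serve every expanding deterministic teacher.

We borrow several ideas. Competing with all demands at once through a minimax argument comes from oblivious routing [18]. Proposition 4.1 is in the spirit of expander decomposition [12]. We also use the forward–backward martingale decomposition [14] and the exponential mechanism [15]. Theorem 5.1 is analogous to the suboptimality of linear estimators over total variation classes [6, 19], although those results concern stochastic noise.

## 3 Setup and Shortcomings of Existing Bounds

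**Notation.** The input space $\mathcal X$ is finite, $P$ is a distribution with full support on it, and $\mathcal N$ is a symmetric neighborhood function. We call $(\mathcal X,P,\mathcal N)$ a *space*. Throughout, $H\ge\max\{1,\ln|\mathcal X|\}$ and $0<\mu\le1/3$. The letters $c,C$ denote positive absolute constants.

A *task* is a function $y:\mathcal X\to\{\pm1\}$. A *teacher* is a function $\tilde y:\mathcal X\to\{-1,0,1\}$, where $0$ means abstention. The good, bad and uncovered sets are $G=\{\tilde y=y\}$, $B=\{\tilde y=-y\}$ and $T=\{\tilde y=0\}$. The covered set is $S=G\cup B$. A subscript $i$ restricts a set to true class $i$. We put $\operatorname{sign}(0)=1$. As in [13], we work at the population level.

### 3.1 Definitions

**Definition 1 (Robust and separated tasks).** A task is *$\mu$-robust* if the points having a neighbor with a different label have mass at most $\mu$. A *separator* of a function $\phi$ on $\mathcal X$ is a set $Z$ such that $\phi(x)=\phi(x')$ for all neighbors $x,x'\notin Z$. Let $\operatorname{sep}(\phi)$ be the least mass of a separator. A task is *$\mu$-separated* if $\operatorname{sep}(y)\le\mu$.

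Robustness is the notion used in [13], and it implies separation. Separation corresponds to the setting of [3, 22]. There, two points are neighbors when their perturbation sets overlap, and the points whose perturbation set is not constantly labeled form a separator.

**Definition 2 (Expanding teacher).** Let $0<\kappa\le1/2$. A teacher is *$(\kappa,q)$-expanding* for $y$ if every $U\subset B\cup T$ satisfies
$$(1-\kappa)P(\mathcal N(U)\cap G)\ \ge\ (1+\kappa)P(U\cap B)+\kappa P(U\cap T)-q .$$

This merges two conditions from [13]. In their terminology, $(c_0,q_0)$-expansion on $(A,A')$ means that $P(\mathcal N(U)\mid A)>c_0P(U\mid A')$ for all $U\subset A'$ with $P(U\mid A')>q_0$.

**Proposition 3.1.** *Suppose each class has $(c_i,q_0)$-expansion on $(G_i,B_i)$ and $(c_i',q_0)$-expansion on $(G_i,T_i)$. Suppose also that $c_iP(G_i)\ge aP(B_i)$ and $c_i'P(G_i)\ge a'P(T_i)$, where $a>1$ and $a'>0$. Then the teacher is $(\kappa,2q_0)$-expanding with $\kappa=(1-1/a)/(2+1/a')$.*

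**Definition 3 (Encoder).** An *encoder* is a Markov kernel $Q$ from $\mathcal X$ to a finite set. Given $x\sim P$, it outputs $z\sim Q(\cdot\mid x)$. The student is the head that minimizes the weak error on $S$, namely $h(z)=\operatorname{sign}\mathbb E[\tilde y\mid z]$. Its *error* is $\Pr(h(z)\ne y(x))$.

This error is measured on all of $\mathcal X$, so it accounts for both pseudolabel correction and coverage expansion. Up to ties, every calibrated loss gives the same head. An encoder is *teacher-blind* if it is chosen from the space and the numerical parameters alone.

Our main lower bound holds for a larger family of methods.

**Definition 4 (Linear student).** At a point $x$, a *linear student* predicts $\operatorname{sign}\langle w,\tilde y\rangle$. The vector $w\in\mathbb R^{\mathcal X}$ is drawn from a distribution that may depend on $x$ and $S$, but not otherwise on the task or the teacher.

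A teacher-blind encoder is the case $w=P(\cdot\mid z)$. Other examples are ridge regression and early-stopped least squares on any frozen embedding, kernel regression, nearest-neighbor voting and linear label propagation.

### 3.2 Shortcomings of Existing Bounds: Illustrative Example

We can regard $\operatorname{sep}(\phi)$ as an adversarial alignment loss for a representation $\phi$. Pairing it with a term that involves the teacher gives a dimension-free guarantee.

**Proposition 3.2 (Teacher-aware baseline).** *Let $y$ be $\mu$-separated and let $\tilde y$ be $(\kappa,q)$-expanding. Any deterministic encoder minimizing*
$$2\operatorname{sep}(\phi)+\min_h P\big(h(\phi(x))\neq\tilde y(x),\ x\in S\big)$$
*has error at most $(4\mu+q)/\kappa$. No method has worst-case error below $\mu/8$, even for $\mu$-robust tasks and $(1/4,0)$-expanding teachers.*

To see why such a bound need not survive freezing, let the inputs be documents, with neighbors obtained by masking one word. A task that reads a single position is well separated, since that position is rarely masked. A teacher that is misled by one keyword is expanding, since masking the keyword repairs it.

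A teacher-aware representation can drop that keyword and keep everything else. A teacher-blind one has to keep every position, and then it also keeps every keyword. Theorem 5.1 makes this example precise.

## 4 Error Bounds for Teacher-Blind Representations

All proofs for this section and the previous one are in Appendix A.

### 4.1 Separated Tasks

We start with an explicit objective. It replaces the teacher term in Proposition 3.2 by the entropy of the representation, as in information-maximizing clustering [10] and the alignment–uniformity view of contrastive learning [21].

**Proposition 4.1.** *Any deterministic encoder minimizing $\operatorname{sep}(\phi)-\sqrt{\mu/H}\,\operatorname{Ent}(\phi(x))$ has error at most $(9\sqrt{\mu H}+2q)/\kappa$, for every $\mu$-separated task and every $(\kappa,q)$-expanding teacher.*

This objective turns out to be within a factor $O(\sqrt{\ln(1/\mu)})$ of the minimax rate. A randomized encoder attains the rate itself.

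**Theorem 4.1 (A universal representation).** *Every space has a teacher-blind encoder whose error, for every $\mu$-separated task and every $(\kappa,q)$-expanding teacher, is at most*
$$\frac{C}{\kappa^3}\sqrt{\frac{\mu H}{\ln(1/\mu)}}+\frac{2q}{\kappa}.$$
*If the tasks come from a known class of dual VC dimension $d^*\ge1$, the first term can be replaced by $C\kappa^{-3}\sqrt{\mu d^*}$.*

The difficulty is that each teacher may be repaired through a different tiny fraction of the edges, which a random neighbor will miss. We sample a few reference tasks and describe each point by its labels on them, leaving a blank wherever the point lies in a separator. Neighbors then have a common completion, and a typical point has few completions. Every teacher's repairs can thus be routed through one graph in which typical points have low degree. A short random walk on that graph averages out the teacher's mistakes.

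### 4.2 Adversarially Robust Tasks

Under the stronger robustness notion of [13], the square root disappears.

**Theorem 4.2.** *If $H\ge\ln(1/\mu)$, every space has a teacher-blind encoder whose error is at most $C\kappa^{-3}\mu H+2q/\kappa$, for every $\mu$-robust task and every $(\kappa,q)$-expanding teacher.*

This encoder describes $x$ at finer and finer scales. It stops before the description becomes sharp enough for any teacher to exploit.

### 4.3 Average-Case Robustness

The factor $H$ is the price of not knowing which neighbors matter. Robust expansion removes it, because a random neighbor is then useful with noticeable probability.

Call a space *regular* if $P(\mathcal N(x))$ is a positive constant. The law $W$ of a pair $x\sim P$, $x'\sim P(\cdot\mid\mathcal N(x))$ is then symmetric. In this case, the $\eta$-robust expansion of [13] says that the expansion inequality still holds when $\mathcal N(U)$ is replaced by any $V$ with $W(U\times V)\ge(1-\eta)P(U)$.

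**Theorem 4.3.** *On a regular space, suppose that $W(y(x)\neq y(x'))\le\mu$ and that the hypotheses of Proposition 3.1 hold with $\eta$-robust expansion. Encode $x$ by a lazy random walk with a uniformly random number of steps below $\lceil512\ln(1/\mu)/(\eta\kappa)^2\rceil$. The error is at most $C\eta^{-2}\kappa^{-3}\mu\ln(1/\mu)+4q_0/\kappa$.*

## 5 Lower Bounds

The proofs for this section are in Appendix B. The teachers in both theorems never abstain.

**Theorem 5.1 (Separated tasks).** *Let $\mu\le1/1600$ and $H\ge16\ln(1/\mu)$. There is a space with $\ln|\mathcal X|\le H$ that has the following property. For every list of fewer than $e^{H/8}$ linear students, there are a $\mu$-separated task and a $(1/4,0)$-expanding teacher on which every student in the list has error at least*
$$c\min\Big\{1,\sqrt{\mu H/\ln(1/\mu)}\Big\}.$$

Together with Theorem 4.1, this determines the minimax error up to constants. Because the whole list fails, the bound survives the use of true labels to choose among the listed embeddings, regularization strengths or stopping times. When $H\ge\mu^{-1}\ln(1/\mu)$, all these students have constant error, while the teacher-aware encoder has error at most $16\mu$.

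The masked-document example does not apply to $\mu$-robust tasks, because a document has a masked neighbor at every position. We need a different space, in which any keyword can be erased although the edits available at a point can change only a few tasks.

**Theorem 5.2 (Robust tasks).** *Let $C\le H\le1/\mu$. There is a space with $\ln|\mathcal X|\le H$ on which every teacher-blind encoder has error at least $c\mu H/\ln^3H$, for some $\mu$-robust task and some $(1/4,0)$-expanding teacher.*

## 6 Limitations & Conclusion

One representation can support weak-to-strong generalization for all separated tasks and all expanding teachers. Its error must grow with the size of the input space, at a rate we have determined. Knowledge of the teacher removes this dependence, and so does robust expansion on a regular space.

Our results are worst-case, population-level statements about binary classification. The encoders in Theorems 4.1 and 4.2 come from a minimax argument, and we do not claim that they can be found efficiently. We assume that all sets of bad or uncovered points expand into the good set. We do not treat the class-restricted or good-to-bad conditions that [13] also studies.

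Theorem 5.1 covers unrestricted heads and linear students. It does not cover restricted heads that depend nonlinearly on the labels, such as logistic probes. Theorem 5.2 covers encoders only, and leaves a gap of $\ln^3H$. Finally, the teacher need not be used during pretraining itself: Proposition 3.2 can equally be read as fine-tuning with a robustness penalty.

## A Upper bound proofs

### A.1 Flows and three lemmas

Give each $x\notin G$ the *demand* $(\kappa-y(x)\tilde y(x))P(x)$, and give each $x'\in G$ the *capacity* $(1-\kappa)P(x')$. A *flow* is a nonnegative function $M(x,x')$ on pairs with $x\notin G$ and $x'\in G\cap\mathcal N(x)$. It sends at most the demand out of each $x$, and at most the capacity into each $x'$. Its *defect* is the total unmet demand. By max-flow min-cut, the teacher is $(\kappa,q)$-expanding if and only if some flow has defect at most $q$.

Let $e(x)$ be the net flow into $x$ divided by $P(x)$. Let $u(x)\ge0$ be the unmet demand at $x$ divided by $P(x)$. Checking $G$ and its complement separately gives
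$$y\tilde y\ \ge\ \kappa+e-u,\qquad |e|\le2,\qquad \mathbb Eu=\text{defect}.\tag{1}$$
At most $2P(x)$ units of flow touch $x$. So *deleting all flow that touches a set $L$ raises the defect by at most $2P(L)$*.

Define the *impurity* of an encoder for a task as $\operatorname{imp}=\min_h\Pr(h(z)\ne y(x))$.

**Lemma A.1.** *For any flow with defect at most $q$, the error of an encoder is at most*
$$\frac5\kappa\operatorname{imp}+\frac{2q}\kappa+\Pr\big(\mathbb E[e\mid z]\le-\kappa/2\big).$$

*Proof.* Let $y_z$ be the majority label given $z$, and let $m_z$ be the conditional probability of the other label. Then $\mathbb Em_z=\operatorname{imp}$. By (1),
$$y_z\,\mathbb E[\tilde y\mid z]\ \ge\ \mathbb E[y\tilde y\mid z]-2m_z\ \ge\ \kappa+\mathbb E[e\mid z]-\mathbb E[u\mid z]-2m_z .$$
The head therefore predicts $y_z$ unless $\mathbb E[e\mid z]\le-\kappa/2$ or $\mathbb E[u\mid z]+2m_z\ge\kappa/2$. By Markov's inequality, the second event has probability at most $2(q+2\operatorname{imp})/\kappa$. Outputs at which the head predicts $y_z$ contribute error at most $\operatorname{imp}$. ∎

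**Lemma A.2.** *Fix a set of task–teacher pairs. Suppose that for every distribution $\pi$ on this set, some encoder has $\pi$-average error at most $\delta$. Then for every $\delta'>\delta$, one encoder has error at most $\delta'$ on all the pairs.*

*Proof.* There are finitely many pairs. Choosing one of two encoders at random, and appending the choice to the output, averages their error vectors. So the set of error vectors is convex. Apply the minimax theorem to its closure. ∎

For the next lemma, let $\Gamma$ be the law of a pair $(x,v)$ with $x\sim P$. Define a stationary chain $x_0,v_0,x_1,v_1,\dots$ by drawing $v_j\sim\Gamma(\cdot\mid x_j)$ and $x_{j+1}\sim\Gamma(\cdot\mid v_j)$. The *walk encoder* starts at $x_0=x$ and outputs $z=x_\tau$. Here $\tau$ is uniform on $\{0,\dots,t-1\}$ and is not revealed.

**Lemma A.3.** *Suppose $|\psi(x,v)|\le\Lambda$, $\mathbb E_\Gamma[\psi\mid x]=e(x)$ and $\mathbb E_\Gamma[\psi\mid v]=0$. Then the walk encoder satisfies*
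$$\Pr\big(\mathbb E[e\mid z]\le-\kappa/2\big)\le\frac{16}\kappa\exp\Big(-\frac{t\kappa^2}{128\Lambda^2}\Big).$$

*Proof.* Let $\bar e=\frac1t\sum_{j<t}e(x_j)$. The chain $(x_j)$ is reversible, so $\mathbb E[e(x_0)\mid z]$ has the same law as $\mathbb E[\bar e\mid x_0]$. Write
$$t\bar e=\sum_{j<t}\psi(x_j,v_j)-\sum_{j<t}\big(\psi(x_j,v_j)-e(x_j)\big).$$
The second sum is a martingale. The first is a martingale in reversed time, because $x_j$ has law $\Gamma(\cdot\mid v_j)$ given $v_j,x_{j+1},v_{j+1},\dots$. In both sums, each increment lies conditionally in an interval of length $2\Lambda$. The Azuma–Hoeffding inequality, applied to each with deviation $t\kappa/8$, gives
$$\Pr(\bar e\le-\kappa/4)\le2\exp\big(-t\kappa^2/(128\Lambda^2)\big).$$
Since $\bar e\ge-2$, the event $\mathbb E[\bar e\mid x_0]\le-\kappa/2$ forces $\Pr(\bar e\le-\kappa/4\mid x_0)\ge\kappa/8$. Markov's inequality finishes the proof. ∎

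### A.2 Propositions 3.1, 3.2 and 4.1

*Proof of Proposition 3.1.* Split $U$ into the pieces $U\cap B_i$ and $U\cap T_i$. Pieces with conditional mass at most $q_0$ have total demand at most $2q_0$. Any other piece has mass at most $P(\mathcal N(U)\cap G_i)/a$ if it is bad, and at most $P(\mathcal N(U)\cap G_i)/a'$ if it is uncovered. The choice of $\kappa$ gives $(1+\kappa)/a+\kappa/a'\le1-\kappa$. Sum over the two classes. ∎

*Proof of Proposition 3.2.* Let $f=h\circ\phi$ be the student and let $U=\{f\ne y\}$. The weak error of $f$ exceeds that of $y$ by exactly $\mathbb E[\mathbf 1_Uy\tilde y]$. Comparing $\phi$ with the encoder $y$ therefore gives
$$\mathbb E[\mathbf 1_Uy\tilde y]\le2\mu-2\operatorname{sep}(\phi).$$
Delete the flow touching optimal separators of $\phi$ and $y$. Every remaining pair has both endpoints in $U$ or neither, so $\mathbb E[\mathbf 1_Ue]=0$. By (1),
$$\mathbb E[\mathbf 1_Uy\tilde y]\ge\kappa P(U)-q-2\operatorname{sep}(\phi)-2\mu .$$
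Hence $\kappa P(U)\le4\mu+q$.

For the lower bound, take two neighbors of masses $\mu/4$ and $3\mu/4$, and one isolated point. Let $\tilde y\equiv1$. Let $y=1$, except possibly at the lightest point. Both choices of $y$ satisfy the hypotheses, and no method can distinguish them. ∎

*Proof of Proposition 4.1.* Comparison with a constant encoder gives $\operatorname{sep}(\phi)\le\sqrt{\mu H}$. The encoder $(\phi,y)$ has a separator of mass at most $\operatorname{sep}(\phi)+\mu$, so comparison with it gives $\operatorname{Ent}(y\mid\phi)\le\sqrt{\mu H}$. Binary entropy is at least $\min\{p,1-p\}$, so $\operatorname{imp}\le\sqrt{\mu H}$.

Delete the flow touching an optimal separator of $\phi$. Each remaining pair lies in one level set of $\phi$, so $\mathbb E[e\mid\phi]=0$. Apply Lemma A.1 with defect $q+2\sqrt{\mu H}$. ∎

### A.3 Theorem 4.1

By Lemma A.2, it suffices to bound the average error under a fixed distribution $\pi$ on admissible pairs. Define the pseudometric
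$$d(x,x')=\Pr_\pi\big(y(x)\ne y(x')\big).$$
Set
$$b=\tfrac18\log_2(1/\mu),\qquad k=\big\lceil\sqrt{Hb/\mu}\,\big\rceil,\qquad t=\big\lceil512\,\kappa^{-2}\mu^{-1/4}\ln(1/\mu)\big\rceil .$$

**Reference tasks.** Draw tasks $y_1,\dots,y_k$ independently from $\pi$, with separators $Z_1,\dots,Z_k$ of mass at most $\mu$. Let $d_k(x,x')$ be the fraction of these tasks that label $x$ and $x'$ differently. If $d(x,x')>24H/k$, the Chernoff bound gives $\Pr(d_k(x,x')<d(x,x')/2)\le e^{-3H}$. There are at most $e^{2H}$ pairs, so we can fix a sample such that
$$d(x,x')\le2d_k(x,x')+24H/k\quad\text{for all }x,x'.\tag{2}$$

**The encoder.** Assign to $x$ the subcube
$$K(x)=\{v\in\{\pm1\}^k:\ v_j=y_j(x)\text{ whenever }x\notin Z_j\}.$$
If $x$ and $x'$ are neighbors, they agree on every coordinate fixed in both subcubes. Hence $K(x)\cap K(x')\neq\emptyset$. Let $\Gamma$ draw $x\sim P$ and then $v$ uniformly from $K(x)$. We use the walk encoder for $\Gamma$ and $t$.

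**Impurity.** Consecutive points of the walk share a vertex $v$. They can therefore differ on $y_j$ only if one of them lies in $Z_j$. By stationarity, this has probability at most $2\mu$. So $\mathbb Ed_k(x,z)\le2t\mu$. Using the head $z\mapsto y(z)$ and (2),
$$\mathbb E_\pi\operatorname{imp}\le\mathbb Ed(x,z)\le4t\mu+24H/k .$$

**The teacher's mistakes.** Let $L$ be the set of points lying in more than $b$ of the separators. Then $P(L)\le k\mu/b$, and $|K(x)|\le\mu^{-1/8}$ for $x\notin L$.

Take any admissible pair and its flow, and delete the flow touching $L$. The defect is now at most $q+2k\mu/b$. Route each remaining amount $M(x,x')$ along $x\to v\to x'$, for some $v\in K(x)\cap K(x')$. Let $F(x,v)$ be the net flow from $v$ into $x$. Then
$$\sum_vF(x,v)=P(x)e(x),\qquad\sum_xF(x,v)=0,\qquad|F(x,v)|\le2P(x).$$
On its support, $\Gamma(x,v)=P(x)/|K(x)|$, and $F(x,v)=0$ for $x\in L$. So $\psi=F/\Gamma$ satisfies the hypotheses of Lemma A.3 with $\Lambda=2\mu^{-1/8}$. The bound in that lemma is at most $16\mu/\kappa$.

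**Finishing the proof.** By Lemma A.1, the average error is at most
$$\frac5\kappa\Big(4t\mu+\frac{24H}k\Big)+\frac2\kappa\Big(q+\frac{2k\mu}b\Big)+\frac{16\mu}\kappa .$$
Both $H/k$ and $k\mu/b$ are $O(\sqrt{\mu H/b})$. Also $t\mu=O(\kappa^{-2}\mu^{3/4}\ln(1/\mu))=O(\kappa^{-2}\sqrt{\mu/b})$. This proves the first claim.

For the second claim, we may assume $\mu d^*\le1$. The sets $\{y:y(x)\ne y(x')\}$, indexed by pairs $(x,x')$, form a class of VC dimension $O(d^*)$. By the relative VC inequality [16], some sample satisfies $d\le2d_k+O(d^*\ln k/k)$ for all pairs. Use this in place of (2), with $k=\lceil\ln(1/\mu)\sqrt{d^*/\mu}\rceil$. ∎

### A.4 Theorem 4.2

Fix $\pi$ and define $d$ as above. Let $s(x)$ be the $\pi$-probability that $x$ has a neighbor with a different label. Then $\mathbb Es\le\mu$, and $d(x,x')\le s(x)$ for every $x'\in\mathcal N(x)$. Put
$$\epsilon=\kappa/21,\qquad\beta_j=\epsilon2^j,\qquad L_j=\{s>2^{-j}\},\qquad J=\lceil\log_2(1/\mu)\rceil .$$
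Note that $L_0$ is empty.

For $z\in\mathcal X$, let $Q_j(z\mid x)$ be proportional to $\exp(-\beta_jd(x,z))$. The normalizing constant is at least $1$. This and the triangle inequality give
$$Q_j(z\mid x')\ge e^{-2\beta_jd(x,x')}Q_j(z\mid x),\qquad Q_j\big(d(x,z)>2H/\beta_j\mid x\big)\le e^{-H}.\tag{3}$$

**The encoder.** Given $x$, draw $z_j\sim Q_j(\cdot\mid x)$ independently for $j=1,\dots,J$. For a prefix $\omega$ of this sequence, let $\nu_\omega$ be the posterior law of $x$. At stage $j=1,\dots,J$, with $\omega=(z_1,\dots,z_{j-1})$, do the following.

1. With probability $\theta_\omega=\min\{1,\nu_\omega(L_j)/\epsilon\}$, output $\omega$ and stop.
2. Otherwise, if $\nu_{(\omega,z_j)}(L_j)>\epsilon$, output $\omega$ and stop.

If no stage stops, output the whole sequence. The output does not reveal which rule caused the stop.

Given $\omega$, the event of reaching stage $j$ is independent of $x$. So the posterior on reaching that stage is $\nu_\omega$. By rule 2, it satisfies $\nu_\omega(L_{j-1})\le\epsilon$.

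**The teacher's mistakes.** Let $\nu$ be the posterior given an output $\omega$, and let $g=\nu/P$. We claim that for some index $i$,
$$\nu(L_i)\le\epsilon\qquad\text{and}\qquad g(x')\ge e^{-4\beta_id(x,x')}g(x)\ \text{ for all }x,x'.\tag{4}$$

Suppose first that $\omega$ is the whole sequence, or that $\theta_\omega=1$. Then $\nu=\nu_\omega$. Take $i$ to be the length of $\omega$, and use (3) with $\beta_1+\dots+\beta_i\le2\beta_i$.

Otherwise $\omega$ is output at a stage $j$ with $0<\theta_\omega<1$, and we take $i=j$. Once this stage is reached, it stops with probability at least $\theta_\omega$. Hence $\nu(L_j)\le\nu_\omega(L_j)/\theta_\omega=\epsilon$. Moreover, $g(x)$ is proportional to
$$\Big(\theta_\omega+(1-\theta_\omega)\,Q_j(\text{rule 2 applies}\mid x)\Big)\prod_{l<j}Q_l(z_l\mid x),$$
so (3) again gives (4).

Now take any admissible pair and its flow. If $x\notin L_i$ and $x'\in\mathcal N(x)$, then (4) gives $g(x)-g(x')\le4\epsilon g(x)$. If $x\in L_i$, we use $g(x)-g(x')\le g(x)$. Therefore
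$$-\mathbb E_\nu e=\sum_{x,x'}M(x,x')\big(g(x)-g(x')\big)\le8\epsilon+2\nu(L_i)\le10\epsilon<\kappa/2 .$$
The last term in Lemma A.1 thus vanishes.

**Impurity.** Given that stage $j$ is reached with prefix $\omega$, each rule applies with probability at most $\nu_\omega(L_j)/\epsilon$. For rule 2, this is Markov's inequality. So the encoder stops at stage $j$ with probability at most $2P(L_j)/\epsilon$.

Predict the true label of the last point in the output. If the output is empty, bound the loss by $1\le2H/\beta_0$. By (3),
$$\mathbb E_\pi\operatorname{imp}\le\sum_{j=1}^J\frac{2H}{\beta_{j-1}}\cdot\frac{2P(L_j)}\epsilon+\frac{2H}{\beta_J}+Je^{-H}.$$
We have $\sum_j2^{-j}P(s>2^{-j})\le2\mathbb Es\le2\mu$. Also $e^{-H}\le\mu$ and $J=O(H)$. The right side is therefore $O(\mu H/\epsilon^2)$. Lemmas A.1 and A.2 finish the proof. ∎

### A.5 Theorem 4.3

We first find a flow with defect at most $2q_0$ and $M\le(2/\eta)W$. By max-flow min-cut, it suffices to show that for all $U\subset B\cup T$ and $V\subset G$, the demand of $U$ is at most
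$$(2/\eta)\,W\big(U\times(G\setminus V)\big)+(1-\kappa)P(V)+2q_0 .$$
Split $U$ into pieces as in Proposition 3.1. If a piece $U'$ has $W(U'\times(G\setminus V))>\eta P(U')$, the first term pays for its demand. For every other piece, robust expansion applies to the set $V\cup(\mathcal X\setminus G)$. The proof of Proposition 3.1, with $V$ in place of $\mathcal N(U)$, bounds the total demand of these pieces by the last two terms.

Now draw $(x,x')\sim W$ and let $v$ be the unordered pair $\{x,x'\}$. The resulting chain is the lazy random walk. The function
$$\psi(x,\{x,x'\})=\frac{M(x',x)-M(x,x')}{W(x,x')}$$
satisfies the hypotheses of Lemma A.3 with $\Lambda=2/\eta$. For the stated $t$, the bound in that lemma is at most $16\mu/\kappa$. By stationarity, $\operatorname{imp}\le t\mu$. Apply Lemma A.1. ∎

The teacher-aware entry in the last row of the table follows from the same flow. In Proposition 3.2, replace $2\operatorname{sep}(\phi)$ by $(2/\eta)W(\phi(x)\ne\phi(x'))$, and delete the flow on pairs cut by $\phi$ or $y$.

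## B Lower bound proofs

With $\kappa=1/4$, a bad point demands $5/4$ of its mass, and a good point accepts $3/4$ of its mass.

### B.1 Theorem 5.1

Set
$$\ell=\min\Big\{\Big\lfloor\frac H{2\ln(1/\mu)}\Big\rfloor-1,\ \Big\lfloor\frac1{1600\mu}\Big\rfloor\Big\},\quad m=\Big\lceil\sqrt{\frac{11}{\ell\mu}}\Big\rceil,\quad p=\frac{11}m,\quad N=\lceil e^{H/2}\rceil .$$
Then $121\le m\le4/\sqrt{\ell\mu}$, $p\le1/11$ and $\ell m\le1/(10\mu)$. We prove an error of at least $1/(10m)\ge\sqrt{\ell\mu}/40$, which has the claimed order.

**The space.** A *full document* is a sequence $a=(a_1,\dots,a_\ell)$ of distinct words from a vocabulary of size $\ell m$. A *masked document* is a full document with one word replaced by $*$. There are $N$ groups of $m$ *topics* each. A point consists of a topic, a document and a *style* in $\{1,2,3\}$.

The three components are independent. The topic and style are uniform. The document is a uniform masked document with probability $p$, and a uniform full document otherwise. Two points are neighbors if they have the same topic and their documents are equal, or one is a masking of the other. The number of points is at most $6Nm(\ell m)^\ell\le e^H$.

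**A random task and teacher.** Independently in each group, choose one uniformly random *position topic*. The others are *keyword topics*. Each topic marks some (position, word) pairs.

- A keyword topic picks a uniform word and marks it at every position.
- A position topic picks a uniform position $j$ and marks every word at $j$.

A full document thus contains at most one marked pair. Each topic also draws a sign $\xi$, and a sign $\sigma(j,i)$ for each marked pair $(j,i)$. All signs are uniform and independent.

On style 1, the teacher outputs $\xi$. On styles 2 and 3, it outputs $\sigma(j,a_j)$ if the document is full and contains a marked pair $(j,a_j)$. Otherwise it outputs $+1$ on style 2 and $-1$ on style 3.

On a keyword topic, the task is $y=\xi$. On a position topic with position $j$, it is $y=\sigma(j,a_j)$, with $y=1$ when $a_j=*$. The points of position topics with $a_j=*$ form a separator. Its mass is $p/(\ell m)\le\mu$.

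**Expansion.** Call a document in a topic *safe* if at least two of its three styles are good. A safe document meets its own demand and has spare capacity at least $1/12$ of its mass. Every document has a good style, so its demand is at most $5/6$ of its mass. It thus suffices to assign each unit of unsafe mass to ten units of neighboring safe mass, with no unit used twice.

In a keyword topic, only full documents containing the keyword can be unsafe. Masking the keyword maps them injectively to masked documents. A masked document is heavier than a full one by the factor
$$\frac p{1-p}\cdot\frac{\ell m-\ell+1}\ell\ \ge\ p(m-1)\ \ge\ 10 .$$

In a position topic, only masked documents can be unsafe. Spread each of them uniformly over its completions. A uniform completion of a uniform masked document is a uniform full document, and $1-p\ge10p$.

So the teacher is always $(1/4,0)$-expanding.

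**Expected error.** We use the following fact. If $|\alpha|\ge|\beta|$ and $s,s'$ are independent uniform signs, then for every $\gamma$,
$$\Pr\big(\operatorname{sign}(s\alpha+s'\beta+\gamma)\ne s'\big)\ge1/4.\tag{5}$$
Indeed, the score when $s\alpha=|\alpha|$ and $s'=-1$ is at least the score when $s\alpha=-|\alpha|$ and $s'=1$. These two outcomes cannot both be predicted correctly.

Fix a linear student, a point $x$ with full document $a$, and a weight vector $w$. Fix also the random choices in all groups other than that of $x$. Within the topic of $x$, let $A_0$ be the total weight on style 1. Let $A_j$ be the total weight on styles 2 and 3 of the full documents that have word $a_j$ at position $j$. Whenever $(j,a_j)$ is marked,
$$\langle w,\tilde y\rangle=\xi A_0+\sigma(j,a_j)A_j+\gamma,$$
where $\gamma$ depends on neither of the two displayed signs. There are two cases for each $j$.

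- Suppose $|A_j|\ge|A_0|$. With probability $(1-1/m)/(\ell m)$, the topic is a keyword topic with word $a_j$. The true label is then $\xi$.
- Suppose $|A_j|<|A_0|$. With probability $1/(\ell m)$, the topic is a position topic with position $j$. The true label is then $\sigma(j,a_j)$.

On either event, (5) shows that the student errs with probability at least $1/4$. These events are disjoint for different $j$.

Let $f_g$ be the student's error conditioned on group $g$, as a function of the random choices. Let $\mathbb E_g$ average over the choices in group $g$ only. We have shown that, whatever the other groups choose,
$$\mathbb E_gf_g\ge\frac{(1-p)(1-1/m)}{4m}\ge\frac1{5m}.\tag{6}$$

**Defeating the whole list.** Let $\Delta_g=I-\mathbb E_g$. These operators are commuting orthogonal projections, so $\langle\Delta_gf_g,\Delta_hf_h\rangle=\langle\Delta_hf_g,\Delta_gf_h\rangle$. It follows that
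$$\Big\|\sum_g\Delta_gf_g\Big\|_2^2\le\sum_{g,h}\|\Delta_hf_g\|_2^2 .$$

For $h\neq g$, resampling group $h$ does not change the true labels in group $g$. By convexity, $\|\Delta_hf_g\|_2^2$ is then at most half the probability that this resampling changes $\operatorname{sign}\langle w,\tilde y\rangle$, averaged over $x$ in group $g$ and over $w$.

To bound these probabilities, draw two independent copies of every group's choices, and select one copy of each by a fair coin. The prediction is a linear threshold function of the $N$ coins. Such a function has total influence at most $\sqrt N$ [17]. Therefore
$$\sum_h\|\Delta_hf_g\|_2^2\le\sqrt N/2+1/4\le\sqrt N .$$

By (6), the student's error is at least $\frac1{5m}+\frac1N\sum_g\Delta_gf_g$. The second term has second moment at most $N^{-1/2}$. By Chebyshev's inequality, the error is below $1/(10m)$ with probability at most
$$100m^2/\sqrt N\le\mu^{-2}e^{-H/4}\le e^{-H/8}.$$
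A union bound over the list completes the proof. ∎

### B.2 Theorem 5.2

**The space.** Let $\ell$ be a large integer and let $k=\lceil3\log_2\ell\rceil$. A point is a coloring of $n=k(\ell+2)$ cells with $\ell+1$ colors. One color class, the *pool*, has $2k$ cells. The other $\ell$ classes, the *records*, have $k$ cells each. The distribution is uniform, and $\ln|\mathcal X|=O(\ell\ln^2\ell)$.

A neighbor is obtained by giving half of the pool the color of one record. That class becomes the new pool, and the half left behind becomes a record. This relation is symmetric.

**Color tasks.** For a cell $j$ and a sign function $\sigma$ on colors, let $y(x)=\sigma(\text{color of }j)$ and $\tilde y=y$. Only cells in the pool can change color, so this task is $(2/\ell)$-robust.

**Keyword teachers.** Declare each $k$-set of cells a *keyword* independently with probability $\rho=1/(100\ell)$. Let $D=\binom{2k}k\ge\ell^3$. Call the choice *balanced* if every $2k$-set contains at most $2\rho D$ keywords. By the Chernoff and union bounds, this fails with probability at most $n^{2k}e^{-\rho D/3}$, which is below $0.002$ for large $\ell$.

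Let $U$ be the set of points with exactly one keyword record. Take $y\equiv1$, and let the teacher be wrong exactly on $U$.

This teacher is $(1/4,0)$-expanding whenever the choice is balanced. From $x\in U$, move half of the pool into the keyword record, in such a way that the half left behind is not a keyword. There are at least $(1-2\rho)D$ such moves, and each ends outside $U$. Spread the demand of $x$ equally over them.

A sender to a given point $x'$ is determined by a keyword inside the pool of $x'$ and a record of $x'$. So $x'$ has at most $2\rho D\ell$ senders. Its load is at most $\frac54\cdot\frac{2\rho\ell}{1-2\rho}<\frac34$ of its mass.

**No encoder handles both.** Suppose an encoder has impurity at most $\delta=1/(100k)$ for every color task. Draw its output $z$, and then draw $x,x^\circ$ independently from the posterior given $z$. Each color task labels $x$ and $x^\circ$ differently with probability at most $2\delta$. Averaging over $\sigma$, each cell has different colors in $x$ and $x^\circ$ with probability at most $4\delta$.

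A record of $x$ is also a record of $x^\circ$, unless one of its cells changes color or its color is that of the pool of $x^\circ$. The expected number of common records is therefore at least $\ell-1-4\delta n\ge0.9\ell$.

Both points lie in $U$ if one common record is a keyword and none of their other records is. The encoder does not depend on the keywords. Averaging over the keywords therefore gives
$$\mathbb E\Pr(x,x^\circ\in U)\ge0.9\,\ell\rho\,(1-2\ell\rho)\ge0.0088,\qquad\mathbb EP(U)\le\ell\rho=0.01 .$$

Let $r(z)=P(U\mid z)$. The student errs whenever $r(z)>1/2$, and $\mathbf 1\{r>1/2\}\ge2r^2-r$ on $[0,1]$. Its expected error is thus at least $2(0.0088)-0.01=0.0076$. Hence some balanced keyword teacher causes error at least $0.005\ge\delta$.

Error is always at least impurity. So every encoder has error at least $\delta$ on a color task or on a balanced keyword teacher.

**Scaling.** Take $\ell=\lfloor c'H/\ln^2H\rfloor$ for a small constant $c'$. Give the space above total mass $\lambda=\mu\ell/2<1$. Put the remaining mass on one isolated point, where $y=\tilde y=-1$ in every pair. Then $\ln|\mathcal X|\le H$, and all the tasks are $\mu$-robust.

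Apply the previous argument to the encoder restricted to the original space. For a color task, the error is at least $\lambda$ times the restricted impurity. For a keyword teacher, the isolated point contributes only negative weak labels, so the head still predicts $-1$ whenever $r(z)>1/2$. Some pair therefore has error at least $\lambda\delta=\Omega(\mu H/\ln^3H)$. ∎
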